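# Boundary Locking of Mixed Residual Methods for Elliptic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep mixed residual method (MIM) avoids boundary penalties by passing the network through a Lipschitz layer that enforces the boundary condition exactly. We determine the cost of such a layer for the Robin condition on polyhedra in $\mathbb R^3$. Every layer forces the approximate solution to vanish at the vertices with inconsistent normals, which generically are all vertices of degree at least four. When a smooth convex surface is triangulated with mesh size $h$, the outcome depends on the slope $L$ allowed at these vertices. Minimizers of the loss converge to the Robin solution if $L\gg h^{-2}$, and their limit satisfies a Dirichlet condition if $L\ll h^{-2}$. At the critical scale an explicit cubic boundary energy appears. We also give a layer with discontinuous flux for which MIM converges uniformly over convex domains in every dimension.

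*Keywords:* MIM, exact boundary conditions, Robin problem, locking, homogenization. *MSC 2020:* 65N12, 65N15, 35B27.

## 1. Introduction

Neural network solvers for partial differential equations minimize a sampled loss over a class of networks. The deep Ritz method (DRM) [1] uses the energy of the problem, and the deep Galerkin method (DGM) [2] uses its strong residual. The mixed residual method (MIM) [3] treats the solution $u$ and its flux $p=\nabla u$ as separate outputs and uses the residual of the resulting first-order system.

In MIM a Neumann or Robin condition is an algebraic relation between outputs, so a final layer can enforce it exactly [4]. Related ansatzes appear in [5, 6]. Corners are a known difficulty, and recent constructions handle them in the plane [7, 8].

Li, Tai, Yang and Zhu [9] analyzed MIM with boundary penalties. Gu, Fang, Sun and Du [10] analyzed the penalty-free method on smooth convex domains. They postulate a modified layer with Lipschitz bounds, give formulas on the ball, and take the approximation estimate from the theory of plain networks. They remark that the construction of the layer depends on the domain.

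In this article we ask what the method of [10] computes when the ball, or another smooth convex domain, is replaced by a fine polyhedral approximation. For the Robin condition it can compute the solution of a different problem, however the layer is designed.

Several earlier ideas enter the answer. Inconsistent normals were introduced by Andrews, Clutterbuck and Hauer [11] in their study of Robin eigenfunctions. Overdetermination at vertices underlies the plate paradox [12] and the difficulties of slip conditions [13]. Extra terms created by many small constraints go back to Cioranescu and Murat [14] and, for obstacles, to Dal Maso and Longo [15]. Our setting differs from these in three ways.

(i) The exact Robin solutions on the polyhedra converge to the correct limit, so the defect lies in the ansatz.

(ii) The constraint acts at points, which have zero capacity. Its strength is set by the constants of the layer and the size of the network output.

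(iii) The effective radius of a constrained point depends on the solution. This makes the limit nonlinear, although the equation is linear.

### 1.1. Results and Comparisons

Let $\Omega\subset\mathbb R^d$ be bounded, open and convex, let $\alpha>0$, and let $u_e$ solve
$$-\Delta u+\omega u=f\ \text{ in }\Omega,\qquad \partial_\nu u+\alpha u=0\ \text{ on }\partial\Omega. \tag{1.1}$$
The loss of [10] is
$$\mathcal L(u,p)=\int_\Omega \omega|p-\nabla u|^2+(-\operatorname{div}p+\omega u-f)^2\,\mathrm dx. \tag{1.2}$$
It is minimized over outputs $(u,p)=\phi(x,F(x))$, where $F$ is a network and the layer $\phi$ guarantees $p\cdot\nu+\alpha u=0$. The *slope* of an output is $B_\phi(1+\|F\|_\infty)$, where $B_\phi$ bounds the dependence of $\phi$ on $x$. For this summary, assume $\operatorname{ess\,inf}f>0$.

**One polyhedron.** Let $\Sigma$ be the set of vertices with inconsistent normals of a polyhedron in $\mathbb R^3$. Every output of slope at most $L$ satisfies $|u|\le L\operatorname{dist}(\cdot,\Sigma)$. Under this constraint,
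$$\inf\|u-u_e\|_{H^1}^2=\frac{1}{6L}\sum_{v\in\Sigma}\Theta_v|u_e(v)|^3+o(L^{-1}),$$
where $\Theta_v$ is the solid angle at $v$ (Theorem 3.2).

**A triangulated smooth domain.** Suppose the inconsistent vertices have surface density $m/h^2$, and let $(Lh^2)^{-1}\to\tau\in[0,\infty]$. Our main result, Theorem 3.4, shows that the constrained minimizers converge to the minimizer of
$$\mathcal J_\tau(u,p)=\mathcal L(u,p)+\frac{\pi\tau}{3}\int_{\partial\Omega}m\,\omega\,|u|^3\,\mathrm dS. \tag{1.3}$$
The limit is correct only for $\tau=0$. For $\tau=\infty$ and constant $\omega$, the function $u$ tends to the *Dirichlet* solution and $p$ tends to the gradient of the *Neumann* solution. On shape-regular meshes, the least squared $H^1$ error over all layers and networks of slope at most $L$ is asymptotically of order $\min\{1,\tau\}$.

**A remedy.** An explicit layer, whose flux may jump tangentially, enforces the condition exactly on every convex domain. Its error bound does not depend on the vertices (Theorem 3.5).

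| Work | Domain | Boundary treatment | Result |
|---|---|---|---|
| [9] | cube | penalty | rates for Barron solutions |
| [10] | $C^\infty$, convex | Lipschitz layer | error $\epsilon$ from $N\sim\epsilon^{-4-\mathcal D(22d+16)/(1-\mu)}$ samples |
| [7, 8] | planar, with corners | exact ansatz | constructions and experiments |
| Theorem 3.4 | triangulated, $d=3$ | any Lipschitz layer | convergence requires $Lh^2\to\infty$, and this is sharp |
| Theorem 3.5 | any convex | radial layer | error $\epsilon$ from $N\sim\epsilon^{-2d-11}$ samples |

*Table 1. Earlier results and ours. Here $\mathcal D$ is the depth and $\mu\in(0,1)$. The last row uses a network class with a prescribed $C^1$ bound.*

The lower bounds hold for every output, so more samples or better optimization cannot remove them. Polygons have no inconsistent vertices, so planar tests do not reveal the effect. DRM treats the Robin condition as natural and is unaffected. Our results do not contradict [10], where the boundary is smooth.

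Section 2 fixes the setting. Section 3 derives the main results from two asymptotic theorems, which are proved in Section 4. Section 5 discusses their scope.

## 2. Neural Network and Mixed Residual Method

### 2.1. Neural Network with modified layer

Let $\rho$ be the logistic function or $\tanh$. A network of depth $\mathcal D\ge2$ is a map
$$F=(F_0,\mathbf F)=T_{\mathcal D}\circ\rho\circ T_{\mathcal D-1}\circ\cdots\circ\rho\circ T_1:\mathbb R^d\to\mathbb R\times\mathbb R^d$$
with affine $T_j$. The class $\mathcal N_\rho(\mathcal D,\mathfrak n,B_\theta)$ consists of those with at most $\mathfrak n$ nonzero weights, each bounded by $B_\theta$.

**Assumption 1.** The layer $\phi:\overline\Omega\times\mathbb R^{d+1}\to\mathbb R^{d+1}$ is locally Lipschitz, and
$$|\phi(x,y)-\phi(x',y)|\le B_\phi(1+|y|)\,|x-x'|.$$
For each $y$, the pair $(u,p)=\phi(\cdot,y)$ satisfies $p\cdot\nu+\alpha u=0$ a.e. on $\partial\Omega$.

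Until Section 3.4, "layer" means such a map. Every layer allowed by [10, Assumption 1] qualifies, with $B_\phi=\sqrt d\max\{B_{\phi'},B_{g'}\}$ in the notation used there. To see this, insert constant networks.

An *output* is a pair $\phi(\cdot,F(\cdot))$. It is Lipschitz and satisfies the boundary condition. Its slope $B_\phi(1+\|F\|_{L^\infty(\Omega)})$ is at most $B_\phi(1+\mathfrak nB_\theta)$ at any depth.

### 2.2. Mixed Residual Method

**Assumption 2.** The set $\Omega\subset\mathbb R^d$, $d\ge2$, is open and convex, and $B_r\subset\Omega\subset B_R$ for balls centered at $0$. The coefficient $\omega$ is Lipschitz on $\overline{B_R}$ with $\omega\ge c_\omega>0$, and $f\in L^\infty(B_R)\cap H^1(B_R)$.

Constants $c,C>0$ depend only on $d,r,R,\alpha,\omega,f$, except in arguments about a particular domain, sequence of polyhedra or test function, where they may also depend on that object. They never depend on $n$, $L$ or $\epsilon$. Put
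$$\mathcal H=H^1(\Omega)\times H(\operatorname{div};\Omega),\qquad \mathcal V=\{(u,p)\in\mathcal H:\ p\cdot\nu+\alpha u=0\},$$
and $U_e=(u_e,p_e)=(u_e,\nabla u_e)$. Fields with zero normal trace form $H_0(\operatorname{div})$, in which $C_c^\infty(\Omega)^d$ is dense [16, Theorem I.2.6].

**Proposition 2.1.** We have $\|u_e\|_{H^2}\le C\|f\|_{L^2}$ and $\|u_e\|_\infty\le\|f\|_\infty/c_\omega$. If $\operatorname{ess\,inf}f>0$, then $u_e\ge c$.

*Proof.* On a bounded convex domain, the solution of $-\Delta u+u=\tilde f\in L^2$ with $\partial_\nu u+\alpha u=0$ satisfies $\|u\|_{H^2}\le C\|\tilde f\|_{L^2}$, with $C$ independent of the domain [17, Theorems 3.1.2.3 and 3.2.3.1]. Take $\tilde f=f+(1-\omega)u_e$ and use the energy estimate. This gives the first bound, for all $f\in L^2$ and with $C$ independent of $f$.

The other bounds follow from the weak comparison principle. The constants $\pm\|f\|_\infty/c_\omega$ are a supersolution and a subsolution. Since $x\cdot\nu\ge r$ on $\partial\Omega$, the function $ce^{-\alpha|x|^2/(2r)}$ is a subsolution when $\operatorname{ess\,inf}f>0$ and $c$ is small. ∎

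Let $\gamma(x)=\inf\{t>0:x\in t\Omega\}$ and $\hat x=x/\gamma(x)\in\partial\Omega$. Almost everywhere, $|\nabla\gamma(x)|=1/(\hat x\cdot\nu(\hat x))\in[1/R,1/r]$. For $b\in L^2(\partial\Omega)$ define
$$Eb(x)=b(\hat x)\,|\nabla\gamma(x)|\,x,\qquad X=E1 .$$
On a polytope, $X$ is a lowest-order Raviart–Thomas field on the cones over the facets.

**Lemma 2.1.** We have $Eb\cdot\nu=b$, $\operatorname{div}Eb=d\,b(\hat x)|\nabla\gamma|$ and $\|Eb\|_{H(\operatorname{div})}\le C\|b\|_{L^2(\partial\Omega)}$. For $w\in W^{1,1}(\Omega)$,
$$\int_{\partial\Omega}w\,\mathrm dS=\int_\Omega|\nabla\gamma|\,(d\,w+x\cdot\nabla w)\,\mathrm dx. \tag{2.1}$$
For $w\in H^1(\Omega)$ and $0<t\le\frac12$,
$$\|w\|_{L^2(\partial\Omega)}^2+t^{-1}\|w\|^2_{L^2(\Omega\setminus(1-t)\Omega)}\le C\|w\|_{L^2}\|w\|_{H^1}. \tag{2.2}$$

*Proof.* In the coordinates $x=sy$, $y\in\partial\Omega$, we have $|\nabla\gamma|\,\mathrm dx=s^{d-1}\mathrm ds\,\mathrm dS(y)$. Hence, for smooth $w$,
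$$\int_\Omega b(\hat x)|\nabla\gamma|(d\,w+x\cdot\nabla w)\,\mathrm dx=\int_{\partial\Omega}b(y)\int_0^1\partial_s\big(s^dw(sy)\big)\,\mathrm ds\,\mathrm dS=\int_{\partial\Omega}bw\,\mathrm dS.$$
This identifies the divergence and the normal trace, and gives (2.1) by density. The same coordinates give the norm bound. Applying (2.1) to $w^2$ bounds the first term of (2.2). Applying that bound to $w(s\,\cdot)$ and integrating over $1-t<s<1$ bounds the second. ∎

### 2.3. Pinned points and polyhedral domains

**Definition 2.1.** A point $z\in\partial\Omega$ is *pinned* if no Lipschitz field $Y$ satisfies $Y\cdot\nu=1$ a.e. on a neighborhood of $z$ in $\partial\Omega$. The pinned points form a closed set $\Sigma$. We write $d_\Sigma=\operatorname{dist}(\cdot,\Sigma)$.

On a polyhedron, $z$ is pinned exactly when the equations $\xi\cdot\nu_j=1$, one for each facet containing $z$, have no solution $\xi$. In the terminology of [11], $z$ has inconsistent normals. In $\mathbb R^3$ this can happen only at vertices of degree at least four. The apex of a right pyramid over a nonsquare rectangle is an example.

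**Assumption 3.** Here $d=3$ and $\partial\Omega\in C^1$. Convex polyhedra $\Omega_n$, with $B_r\subset\Omega_n\subset B_R$, converge to $\Omega$ in Hausdorff distance. Distinct points of the vertex set $V_n$ are at least $h_n$ apart, and $h_n\to0$. The pinned sets $\Sigma_n\subset V_n$ satisfy
$$h_n^2\sum_{v\in\Sigma_n}\delta_v\rightharpoonup m\,\mathrm dS,\qquad m\in L^\infty(\partial\Omega),\quad m>0\ \text{a.e.}$$

Objects attached to $\Omega_n$ carry the index $n$. We call the sequence *shape-regular* if, in addition:

- $\partial\Omega\in C^{1,1}$, so its normal has a bounded Lipschitz extension $\mathbf n$ to $\mathbb R^3$;
- $|\nu-\mathbf n|+\operatorname{dist}(\cdot,V_n)\le Ch_n$ a.e. on $\partial\Omega_n$;
- for a fixed $c_1\in(0,\frac12)$, each ball $B(x,c_1\operatorname{dist}(x,V_n))$ meets at most two facets.

**Example: the unit ball.** Circumscribed polyhedra have no pinned points, because $Y(x)=x$ works. Inscribed polyhedra behave differently.

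Take a maximal $2h_n$-separated subset of the sphere, and perturb it slightly so that no four points are coplanar. Its convex hull has triangular facets with edges at least $h_n$ and circumradii at most $Ch_n$. Their angles are bounded below, which gives shape regularity.

The normals at a vertex $v$ are the corners of its spherical Voronoi cell. Suppose there are at least four and that they lie in a plane $\{\xi\cdot x=1\}$. By moving one neighbor of $v$, we can rotate one side of the cell about an endpoint. Only one corner moves, and it slides along a great circle. It therefore leaves the plane, which is determined by the other corners.

Inconsistency is an open condition, so finitely many small moves make every vertex of degree at least four pinned. Except in a tetrahedron, vertices of degree three in a triangulation are never adjacent. Thus $\Sigma_n$ is $h_n$-separated and $Ch_n$-dense, and a subsequence satisfies Assumption 3 with $c\le m\le C$.

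## 3. Proof of Main Result

Let $\widehat{\mathcal L}^N$ be the Monte Carlo version of (1.2), formed from $N$ independent uniform points of $\Omega$. For a class $\mathcal P\subset\mathcal V$ and a computed pair $U_{\mathcal A}\in\mathcal P$, put
$$\mathcal E_{sta}=2\sup_{\mathcal P}|\mathcal L-\widehat{\mathcal L}^N|,\qquad \mathcal E_{opt}=\widehat{\mathcal L}^N(U_{\mathcal A})-\inf_{\mathcal P}\widehat{\mathcal L}^N .$$

### 3.1. Error Decomposition

**Proposition 3.1.** For $U\in\mathcal V$,
$$c\|U-U_e\|_{\mathcal H}^2\le\mathcal L(U)\le C\|U-U_e\|^2_{\mathcal H}. \tag{3.1}$$
Moreover, $\mathcal L(U_{\mathcal A})\le\inf_{\mathcal P}\mathcal L+\mathcal E_{sta}+\mathcal E_{opt}$.

*Proof.* Only the lower bound needs an argument. Write $(\bar u,\bar p)=U-U_e$. Integration by parts gives
$$\frac{\mathcal L(U)}{c_\omega}\ge\int_\Omega|\bar p-\nabla\bar u|^2+\frac{(\operatorname{div}\bar p-\omega\bar u)^2}{\omega}
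=\int_\Omega\Big(|\bar p|^2+|\nabla\bar u|^2+\frac{(\operatorname{div}\bar p)^2}{\omega}+\omega\bar u^2\Big)+2\alpha\int_{\partial\Omega}\bar u^2 .\quad∎$$

Identities of this type are known, see [18]. They make the smallness condition on $\nabla\omega$ in [10] unnecessary.

### 3.2. Approximation Error

We use the following case of [19, Proposition 4.8].

**Theorem 3.1** (Gühring and Raslan). Let $s\ge2$ be an integer and $Q$ a cube. There are $\mathcal D,\kappa$ depending on $d,s$, and $C$ depending also on $Q$, with the following property. If $\|G\|_{W^{s,\infty}(Q)}\le1$ and $0<\eta<\frac12$, then some $F\in\mathcal N_\rho(\mathcal D,C\eta^{-d/(s-3/2)},C\eta^{-\kappa})$ satisfies $\|F-G\|_{W^{1,\infty}(Q)}\le\eta$.

Vector-valued $G$ are handled by placing scalar networks in parallel. To describe the effect of the layer, define for $L>0$
$$\mathcal V(L)=\{(u,p)\in\mathcal V:\ |u|\le L\,d_\Sigma\ \text{ a.e.}\},$$
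with $\mathcal V(L)=\mathcal V$ if $\Sigma=\emptyset$.

**Lemma 3.1.** (a) For every layer, each output of slope at most $L$ belongs to $\mathcal V(L)$.

(b) There is a layer $\phi^*$ such that, for every $L$, those of its outputs that belong to $\mathcal V(L)$ are dense in $\mathcal V(L)$.

*Proof.* (a) Let $(u,p)\in\mathcal V$ be Lipschitz, with $u(z)\ne0$ at some $z\in\partial\Omega$. The field $-p/(\alpha u)$ shows that $z\notin\Sigma$. Hence the first component $\phi_0(\cdot,y)$ vanishes on $\Sigma$ for every $y$, and Assumption 1 gives $|\phi_0(x,y)|\le B_\phi(1+|y|)d_\Sigma(x)$.

(b) Cover $\overline\Omega\setminus\Sigma$ by countably many open balls $O_j$, each with a bounded Lipschitz field $Y_j$ such that $Y_j\cdot\nu=1$ a.e. on $O_j\cap\partial\Omega$. Choose smooth $\eta_j\ge0$ with $\{\eta_j>0\}=O_j$, scaled so that $\chi=\sum\eta_j$ is smooth and $Y=\sum\eta_jY_j$ is Lipschitz. Then $Y\cdot\nu=\chi$, and the zero set of $\chi$ in $\overline\Omega$ is $\Sigma$. Take a smooth $\psi\ge0$ with $\{\psi>0\}=\Omega$, and set
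$$\phi^*(x,y)=\big(\chi y_0,\ -\alpha Yy_0+\psi\,\mathbf y\big).$$

Let $(u,p)\in\mathcal V(L)$. Approximate $u$ by a smooth function on $\mathbb R^d$ and clip it to $[-Ld_\Sigma,Ld_\Sigma]$. Then apply $t\mapsto\operatorname{sgn}(t)(|t|-2\eta)_+$ and mollify at a scale below $\eta/L$. This gives smooth functions $u'$, arbitrarily close to $u$ in $H^1(\Omega)$, with $|u'|\le(Ld_\Sigma-\eta)_+$ for some $\eta>0$. If $\Sigma=\emptyset$, the first approximation suffices.

Put $p'=p-\alpha E(u'-u)$. Then $(u',p')\in\mathcal V$ is close to $(u,p)$. The function $G_0=u'/\chi$, extended by zero near $\Sigma$, is smooth near $\overline\Omega$. The field $p'+\alpha YG_0$ lies in $H_0(\operatorname{div})$, so it is close to $\psi\mathbf G$ for some $\mathbf G\in C_c^\infty(\Omega)^d$.

By Theorem 3.1, choose a network $F$ close to $(G_0,\mathbf G)$ in $C^1(\overline\Omega)$. Its output is close to $(u,p)$. It belongs to $\mathcal V(L)$ once $\|F_0-G_0\|_\infty$ is small, because
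$$|\chi F_0|\le(Ld_\Sigma-\eta)_++\operatorname{Lip}(\chi)\,\|F_0-G_0\|_\infty\,d_\Sigma\le Ld_\Sigma.\quad∎$$

The outputs in (b) may have slope larger than $L$. Outputs of controlled slope are constructed in Theorem 3.4(b).

If $\partial\Omega\in C^{1,1}$, then $\Sigma=\emptyset$ and the outputs of $\phi^*$ are dense in $\mathcal V$. This smoothness cannot be lowered in the Hölder scale. The next example is in the spirit of the domains of Filonov and Costabel [20], on which regular tangential fields must vanish at the boundary.

**Proposition 3.2.** For every $d\ge2$ there is a strictly convex domain, of class $C^{1,\beta}$ for all $\beta<1$, on which every output of every layer belongs to $H_0^1\times H_0(\operatorname{div})$.

*Proof.* Enumerate the rationals as $(t_k)$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and
$$\psi''(t)=2+\sum_k2^{-k}\log^+\frac1{|t-t_k|}.$$
Put $\Psi(x)=\sum_i\psi(x_i)$ and $\Omega=\{\Psi<1\}$. Since $\psi''\in L^q_{loc}$ for all finite $q$, the domain has the stated regularity. Its Gauss map is a homeomorphism onto the sphere. It suffices to show that $\Sigma=\partial\Omega$.

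Points $z\in\partial\Omega$ with $z_1,\dots,z_{d-1}\in\mathbb Q$ and $z_d\ne0$ are dense in $\partial\Omega$. Near such a point the boundary is a Lipschitz graph over the first $d-1$ coordinates, and $\psi''(t)\to\infty$ as $t\to z_i$ for $i<d$. Therefore, as $y\to z$ along $\partial\Omega$,
$$\frac{\nabla\Psi(z)\cdot(z-y)}{|y-z|^2}=\frac{\Psi(y)-\Psi(z)-\nabla\Psi(z)\cdot(y-z)}{|y-z|^2}\to\infty .$$
Since $\nu(y)\cdot(y-z)\ge0$, it follows that
$$|\nu(y)-\nu(z)|/|y-z|\to\infty. \tag{3.2}$$

Suppose $Y$ is Lipschitz and $Y\cdot\nu=1$ on a nonempty open part of $\partial\Omega$. At each such $z$ in this part,
$$Y(z)\cdot(\nu(y)-\nu(z))=(Y(z)-Y(y))\cdot\nu(y)=o(|\nu(y)-\nu(z)|).$$
The normal $\nu(y)$ can approach $\nu(z)$ from any tangent direction. So $Y(z)$ has no tangential part, that is, $Y(z)=\nu(z)$. By density $Y=\nu$ on the open part, which contradicts (3.2). ∎

### 3.3. Locking Error and Limit Problem

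The next two theorems are proved in Section 4.

**Theorem 3.2.** Let $\Omega\subset\mathbb R^3$ be a convex polyhedron, and let $\Theta_v$ be its solid angle at the vertex $v$. Then
$$\lim_{L\to\infty}L\inf_{(u,p)\in\mathcal V(L)}\|u-u_e\|_{H^1}^2=\frac16\sum_{v\in\Sigma}\Theta_v|u_e(v)|^3 .$$

For DGM, pinning is worse. If $u\in C^1(\overline\Omega)\cap H^2$ satisfies the Robin condition, then $u(v)=0$ for $v\in\Sigma$, since otherwise $\xi=-\nabla u(v)/(\alpha u(v))$ would solve the inconsistent system. The $H^2$ estimate and the embedding $H^2\subset C(\overline\Omega)$ give
$$\|-\Delta u+\omega u-f\|_{L^2}\ge c\,|u_e(v)|.$$
So DGM with such trial functions can fail on a single pyramid, at any slope.

Now let Assumption 3 hold, and suppose
$$L_n\to\infty,\qquad (L_nh_n^2)^{-1}\to\tau\in[0,\infty]. \tag{3.3}$$
Define $\mathcal J_\tau$ on $\mathcal V$ by (1.3), with $\infty\cdot0=0$. Functions on different domains are compared after extension by zero. We write $U_n\rightharpoonup U$ if the extensions of $u_n,\nabla u_n,p_n,\operatorname{div}p_n$ converge weakly in $L^2(\mathbb R^3)$ to those of $u,\nabla u,p,\operatorname{div}p$.

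**Theorem 3.3.** (a) Let $U_n\in\mathcal V_n(L_n)$ have bounded losses. Along a subsequence, $U_n\rightharpoonup U\in\mathcal V$ and $u_n\to u$ in $L^2$. Along any such subsequence, $\liminf\mathcal L_n(U_n)\ge\mathcal J_\tau(U)$.

(b) For every $U\in\mathcal V$, $\ \limsup_n\inf_{\mathcal V_n(L_n)}\mathcal L_n\le\mathcal J_\tau(U)$.

We can now prove the main result.

**Theorem 3.4.** Let Assumptions 2 and 3 and (3.3) hold, and let $\operatorname{ess\,inf}f>0$.

(a) The functional $\mathcal J_\tau$ has a unique minimizer $U_\tau=(u_\tau,p_\tau)$. If $U_n\in\mathcal V_n(L_n)$ and $\mathcal L_n(U_n)\le\inf_{\mathcal V_n(L_n)}\mathcal L_n+o(1)$, then
$$U_n\rightharpoonup U_\tau,\qquad u_n\to u_\tau\ \text{in }L^2,\qquad \mathcal L_n(U_n)\to\mathcal J_\tau(U_\tau).$$
We have $u_\tau=u_e$ if and only if $\tau=0$. The pair $U_\infty$ minimizes $\mathcal L$ over $H_0^1\times H_0(\operatorname{div})$ and does not depend on $\alpha$. For constant $\omega$ it equals $(u_D,\nabla u_N)$, where $u_D$ and $u_N$ solve the equation with homogeneous Dirichlet and Neumann conditions.

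(b) Let $\mathcal E_n$ be the infimum of $\|u-u_{e,n}\|^2_{H^1(\Omega_n)}$ over all layers on $\Omega_n$ and all their outputs of slope at most $L_n$. Then
$$\liminf_n\mathcal E_n\ge c\min\{1,\tau\}.$$
For shape-regular sequences, also $\limsup_n\mathcal E_n\le C\min\{1,\tau\}$. The constants do not depend on $\tau$.

By Lemma 3.1(b), there are classes of outputs $\mathcal P_n\subset\mathcal V_n(L_n)$ that attain the infimum in (a) up to $o(1)$. By Proposition 3.1, part (a) applies to the pairs trained in these classes whenever $\mathcal E_{sta}+\mathcal E_{opt}\to0$.

*Proof.* (a) The losses are bounded, because $0\in\mathcal V_n(L_n)$. By Theorem 3.3, every subsequence has a further subsequence that converges to a minimizer of $\mathcal J_\tau$, with convergence of the values. By (3.1), $\mathcal L$ is strictly convex on $\mathcal V$, and the boundary term is convex. So the minimizer is unique and the whole sequence converges.

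Clearly $U_0=U_e$. Since $u_e\ge c$, we have $\mathcal J_\infty(U_e)=\infty$, and so $u_\infty\ne u_e$. Let $0<\tau<\infty$ and suppose $u_\tau=u_e$. The boundary term does not involve $p$, so $U_\tau=U_e$. But
$$\mathcal J_\tau((1-t)U_e)=t^2\|f\|_{L^2(\Omega)}^2+(1-t)^3\mathcal J_\tau(U_e)<\mathcal J_\tau(U_e)$$
for small $t>0$, which is a contradiction.

The functional $\mathcal J_\infty$ is finite exactly on $H_0^1\times H_0(\operatorname{div})$, where it equals $\mathcal L$. For constant $\omega$, on this space
$$\mathcal L(u,p)=\omega\int_\Omega\big(|\nabla u|^2+\omega u^2-2fu\big)+\int_\Omega\big(\omega|p|^2+(\operatorname{div}p+f)^2\big).$$
The first integral is minimized by $u_D$. The second is minimized by $\nabla u_N$, which satisfies its Euler equation because $\Delta u_N+f=\omega u_N$.

(b) *Lower bound.* Let $(u,p)$ be an output of slope at most $L_n$. By Lemmas 2.1 and 3.1(a), the pair $(u,\ p_{e,n}-\alpha E_n(u-u_{e,n}))$ belongs to $\mathcal V_n(L_n)$. By (3.1), its loss is at most $C\|u-u_{e,n}\|_{H^1}^2$. Part (a) now gives
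$$\liminf\mathcal E_n\ge c\min\mathcal J_\tau\ge c\min\{1,\tau\}\min\mathcal J_1 .$$
Finally $\min\mathcal J_1>0$, since $\mathcal L$ vanishes only at $U_e$, where the boundary term is positive.

*Upper bound.* For $\tau\ge1$ use the zero output, so let $\tau<1$. Write $h=h_n$ and $d_n=\operatorname{dist}(\cdot,V_n)$. Separation of the vertices gives $\#V_n\le Ch^{-2}$.

Take a Whitney partition of unity $(\lambda_j)$ on $\mathbb R^3\setminus V_n$, subordinate to balls $B(x_j,c_1d_n(x_j))$ of bounded overlap, with $|\nabla\lambda_j|\le C/d_n$. A ball that meets $\partial\Omega_n$ has radius at most $Ch$ and meets at most two facets. Call their normals $\nu',\nu''$, equal if there is only one, and put $\xi_j=(\nu'+\nu'')/(1+\nu'\cdot\nu'')$. Summing over these balls, set
$$Z_n=\sum_j\lambda_j(\xi_j-\mathbf n).$$
Then $(\mathbf n+Z_n)\cdot\nu=1$ a.e. on $\partial\Omega_n$. The field $Z_n$ is supported in $\{d_n\le Ch\}$, where $|Z_n|\le Ch$ and $|\nabla Z_n|\le Ch/d_n$. Hence $\|Z_n\|_{H^1}^2\le Ch$.

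Let $K_n=c_0L_n$ and $\chi_n=\min\{1,K_nd_n\}$. The layer
$$\phi_n(x,y)=\big(\chi_ny_0,\ -\alpha\chi_n(\mathbf n+Z_n)y_0+K_n(1-\gamma_n)\mathbf y\big)$$
satisfies Assumption 1 with $B_{\phi_n}\le CK_n$.

Fix $\eta>0$. Since $p_e+\alpha u_e\mathbf n\in H_0(\operatorname{div})$, there is a network $(G_0,\mathbf G)$ with $\|G_0\|_{L^\infty(B_R)}\le\|u_e\|_\infty+1$ such that
$$U^\circ=\big(G_0,\ -\alpha G_0\mathbf n+(1-\gamma)\mathbf G\big)$$
has $\mathcal L(U^\circ)\le\eta$. Feed the network $(G_0,\mathbf G/K_n)$ into $\phi_n$, and call the output $U_n$. For large $n$ its slope is at most $CK_n$, with $C$ independent of $\eta$. We fix $c_0$ so that this is at most $L_n$.

We have $\|\nabla\chi_n\|^2_{L^2}\le C/(K_nh^2)$ and $\|1-\chi_n\|_{L^2}\to0$. Also $Z_n\to0$ and $\gamma_n\to\gamma$ in $H^1(B_R)$, the latter by convexity. Therefore $\limsup\|U_n-U^\circ\|^2_{H^1(\Omega_n)}\le C\tau$, and $\limsup\mathcal L_n(U_n)\le C(\tau+\eta)$. Apply (3.1) on $\Omega_n$ and let $\eta\to0$. ∎

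### 3.4. Statistical Error and Convergence Rate

Pinning comes from continuity of the flux, which the loss does not require. We therefore drop Assumption 1 and define the *radial layer*
$$\Phi F=\big(F_0,\ \mathbf F-E(\alpha F_0+\mathbf F\cdot\nu)\big). \tag{3.4}$$
It costs one more evaluation of the network, at $\hat x$. Subtracting the boundary residual follows [4], and evaluation at projected points is used in [7]. The point of the lifting $E$ is that its divergence involves no derivative of $\nu$.

By Lemma 2.1, $\Phi F\in\mathcal V$ on every convex domain. Since $U_e\in H^1$ satisfies the boundary condition,
$$\|\Phi F-U_e\|_{\mathcal H}\le\|F-U_e\|_{\mathcal H}+C\|F-U_e\|_{L^2(\partial\Omega)}. \tag{3.5}$$

**Theorem 3.5.** Let Assumption 2 hold. There are $\mathcal D,\kappa$ depending only on $d$, and constants $C$ independent of $\Omega$, with the following property. For $0<\epsilon<\frac12$ put
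$$\mathfrak n=C\epsilon^{-2d-1/2},\qquad B_\theta=C\epsilon^{-\kappa},\qquad M=C\epsilon^{-4},$$
$$\mathcal P=\{\Phi F:\ F\in\mathcal N_\rho(\mathcal D,\mathfrak n,B_\theta),\ \|F\|_{C^1(\overline\Omega)}\le M\}.$$
If $N\ge\epsilon^{-2d-11}$, then
$$\mathbb E\|U_{\mathcal A}-U_e\|^2_{\mathcal H}\le C\big(\epsilon^2+\mathbb E\,\mathcal E_{opt}\big).$$

*Proof.* *Approximation.* Let $\delta=\epsilon^2$, and let $\zeta\in C_c^\infty(B_r)$ be a probability density. For $w$ on $\Omega$, extended by zero, put
$$w_\delta(x)=\int w((1-\delta)x+\delta y)\,\zeta(y)\,\mathrm dy.$$
For $x\in\Omega$ the argument of $w$ stays in $\Omega$. Integration along segments gives $\|w_\delta-w\|_{L^2(\Omega)}\le C\delta\|\nabla w\|_{L^2(\Omega)}$.

Apply this to $u_e$, $\nabla u_e$ and $\Delta u_e=\omega u_e-f$, all of which are bounded in $H^1$. The pair $G=((u_e)_\delta,\nabla(u_e)_\delta)$ satisfies
$$\|G-U_e\|_{\mathcal H}\le C\delta,\qquad\|G\|_{H^1(\Omega)}\le C,\qquad\|G\|_{W^{s,\infty}(\mathbb R^d)}\le C\delta^{-s-1},$$
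where $s=12d+2$ and the last bound uses $\|u_e\|_\infty\le C$. By (2.2), $\|G-U_e\|_{L^2(\partial\Omega)}\le C\epsilon$.

Theorem 3.1, with relative accuracy $c\epsilon^{2s+3}$, gives a network with $\|F-G\|_{C^1(\overline\Omega)}\le\epsilon$. Since $(2s+3)d/(s-\frac32)\le2d+\frac12$ and $\|G\|_{C^1}\le C\delta^{-2}$, we have $\Phi F\in\mathcal P$. By (3.5) and (3.1), $\inf_{\mathcal P}\mathcal L\le C\epsilon^2$.

*Sampling.* Let $\Gamma_F$ be $|\Omega|$ times the loss density of $\Phi F$. On the class, the formulas for $Eb$ and $\operatorname{div}Eb$ give
$$0\le\Gamma_F\le K:=CM^2,\qquad|\Gamma_F-\Gamma_{F'}|\le CM\|F-F'\|_{C^1(\overline\Omega)}.$$
We may take all hidden widths at most $\mathfrak n$, so there are at most $(C\mathfrak n)^{2\mathfrak n}$ sparsity patterns. By the chain rule, as in [10, Lemmas 4.3–4.5], the map from weights to $C^1(\overline\Omega)$ has Lipschitz constant at most $(C\mathfrak nB_\theta)^{C\mathcal D}$. The admissible networks therefore contain an $\epsilon^2/M$-net in $C^1$ whose cardinality $J$ satisfies $\log J\le C\mathfrak n\log(1/\epsilon)$.

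Since $e^{-t}\le1-t/2$ on $[0,1]$, each fixed element of $\mathcal P$ satisfies
$$\mathbb E\exp\Big(\frac N{2K}\big(\mathcal L-2\widehat{\mathcal L}^N\big)\Big)\le1.$$
Summing over the net and using Jensen's inequality,
$$\mathbb E\sup_{\mathcal P}\big(\mathcal L-2\widehat{\mathcal L}^N\big)\le\frac{2K\log J}N+C\epsilon^2\le C\epsilon^2 .$$
Finally $\mathbb E\widehat{\mathcal L}^N(U_{\mathcal A})\le\inf_{\mathcal P}\mathcal L+\mathbb E\,\mathcal E_{opt}$, and (3.1) completes the proof. ∎

## 4. Derivation of Locking Error

In this section $d=3$. We first compute the energy needed to leave one pinned vertex, and then sum over the vertices.

### 4.1. Energy near a Pinned Vertex

**Lemma 4.1.** Let $S\subset\mathbb S^2$ be open and nonempty, and let $\mathcal C=\{v+te:0<t<\ell,\ e\in S\}$. Suppose $w\in H^1(\mathcal C)$ and $|w(x)-b|\le L|x-v|$ for a constant $b$. If $\langle w\rangle$ is the mean of $w$ over $\mathcal C$, then
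$$\int_{\mathcal C}|\nabla w|^2\ge\frac{|S|}{6L}\,|\langle w\rangle-b|^3 .$$

*Proof.* For a.e. $e\in S$, the function $z(t)=w(v+te)-b$ is locally absolutely continuous and $|z(t)|\le Lt$. We claim that, for each $t_1\in(0,\ell)$,
$$\int_0^\ell z'(t)^2t^2\,\mathrm dt\ge\frac{|z(t_1)|^3}{6L}. \tag{4.1}$$
We may assume $a=z(t_1)>0$. Replace $z$ by the constant $a$ on $(t_1,\infty)$. This preserves $z\le Lt$ and does not increase the integral.

Put $t_0=a/(2L)$ and $\psi(t)=L\min\{t,t_0\}^2$. Then
$$\int_0^\infty\psi z'=Lt_0^2a-\int_0^{t_0}2Lt\,z\ge\frac43L^2t_0^3,\qquad\int_0^\infty\frac{\psi^2}{t^2}=\frac43L^2t_0^3=\frac{a^3}{6L}.$$
Integrating $z'^2t^2\ge2\psi z'-\psi^2/t^2$ gives (4.1).

Now average (4.1) over $t_1$ with weight $3t_1^2/\ell^3$, integrate over $e\in S$, and apply Jensen's inequality. ∎

**Lemma 4.2.** If $|a|\le L\ell$, there is an $L$-Lipschitz function $k$ on $[0,\infty)$ with $k(0)=a$, $k=0$ on $[\ell,\infty)$, and
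$$\int_0^\ell k'(t)^2t^2\,\mathrm dt\le\frac{|a|^3}{6L}\Big(1-\frac{|a|}{2L\ell}\Big)^{-3}.$$

*Proof.* Choose $t_0\in[0,\ell]$ with $Lt_0(2-t_0/\ell)=|a|$. For $t\le\ell$ set
$$k(t)=\operatorname{sgn}(a)\int_t^\ell L\min\{1,t_0^2/s^2\}\,\mathrm ds.$$
Then $k(0)=a$, and the energy is at most $\frac43L^2t_0^3$. The equation for $t_0$ gives first $t_0\le|a|/L$, and then $t_0\le\frac{|a|}{2L}\big(1-\frac{|a|}{2L\ell}\big)^{-1}$. ∎

### 4.2. Proof of Theorem 3.2

We may assume $\Sigma\ne\emptyset$. Let $A$ be the claimed limit. Extend $u_e$ to $H^2(\mathbb R^3)$ and mollify at scale $1/L$, obtaining $w$. Then $\|w-u_e\|_{H^1}\le C/L$, and $w\to u_e$ uniformly. Since $\nabla u_e\in L^6$, we also have $K:=\|\nabla w\|_\infty\le CL^{1/2}$.

*Upper bound.* At each $v\in\Sigma$, apply Lemma 4.2 with $a=w(v)$, Lipschitz constant $L-K$ and radius $\ell=L^{-1/2}$. Let $k$ be the sum of the resulting radial functions, centered at the vertices. For large $L$ their supports are disjoint, and $\Omega$ is a cone within each. Hence
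$$\int_\Omega|\nabla k|^2\le\frac{A+o(1)}L,\qquad\|k\|_{L^2}^2\le\frac{C\ell^2}L,$$
where the second bound is Poincaré's inequality on the balls. The function $u=w-k$ is $L$-Lipschitz and vanishes on $\Sigma$. So $(u,-\alpha uX)\in\mathcal V(L)$, and $L\|u-u_e\|^2_{H^1}\le A+o(1)$.

*Lower bound.* It suffices to consider $(u,p)\in\mathcal V(L)$ with $\|u-u_e\|_{H^1}^2\le C/L$. Fix $\ell$ so small that the sets $\Omega\cap B(v,\ell)$, $v\in\Sigma$, are disjoint cones. On each of them, $z=u-w$ satisfies
$$|z(x)+w(v)|\le(L+K)|x-v|,$$
and the mean of $z$ tends to zero. Lemma 4.1 gives $L\|\nabla z\|^2_{L^2(\Omega)}\ge A-o(1)$. Since $\|u-u_e\|_{H^1}\ge\|\nabla z\|_{L^2}-C/L$, the theorem follows. ∎

### 4.3. Proof of Theorem 3.3

Write $h=h_n$. Every compact subset of $\Omega$ lies in $\Omega_n$ for large $n$, and $|\Omega_n\triangle\Omega|\to0$. The convex functions $\gamma_n$ converge locally uniformly to $\gamma$, which is $C^1$ away from $0$. Limits of subgradients are subgradients, so
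$$\sup\{|\xi-\nabla\gamma(x)|:\ x\ne0,\ \xi\in\partial\gamma_n(x)\}\to0. \tag{4.2}$$

*Step 1: compactness.* By Propositions 2.1 and 3.1, the norms $\|U_n\|_{\mathcal H(\Omega_n)}$ are bounded. So $U_n\rightharpoonup U\in\mathcal H$ along a subsequence. Rellich's theorem on $t\Omega$, $t<1$, and the shell estimate in (2.2) give $u_n\to u$ in $L^2$.

By (2.1) and (4.2), for smooth $\varphi$,
$$\int_{\partial\Omega_n}u_n\varphi\to\int_{\partial\Omega}u\varphi,\qquad\int_{\partial\Omega_n}\omega u_n^2\to\int_{\partial\Omega}\omega u^2. \tag{4.3}$$
We can therefore pass to the limit in
$$\int_{\Omega_n}(p_n\cdot\nabla\varphi+\varphi\operatorname{div}p_n)=-\alpha\int_{\partial\Omega_n}u_n\varphi,$$
which shows that $U\in\mathcal V$.

This step does not use the constraint involving $L_n$. Applied to the exact solutions, it also shows that $u_{e,n}\to u_e$ in $L^2$.

*Step 2: separating the vertices.* Integration by parts gives
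$$\mathcal L_n(U_n)=\int_{\Omega_n}\omega|\nabla u_n|^2+\int_{\Omega_n}\Big(\omega|p_n|^2+(\operatorname{div}p_n-\omega u_n+f)^2\Big)+2\int_{\Omega_n}u_n\operatorname{div}(\omega p_n)+2\alpha\int_{\partial\Omega_n}\omega u_n^2 .$$
The second integral is weakly lower semicontinuous. The last two converge, by strong convergence of $u_n$ and (4.3).

The balls $B(v,h/2)$, $v\in\Sigma_n$, are disjoint and eventually miss each compact subset of $\Omega$. Using lower semicontinuity of the first integral on such subsets, we obtain
$$\liminf\mathcal L_n(U_n)\ge\mathcal L(U)+\liminf\sum_{v\in\Sigma_n}\int_{\Omega_n\cap B(v,h/2)}\omega|\nabla u_n|^2. \tag{4.4}$$

*Step 3: the cubic term.* Fix $\vartheta\in(0,\frac12)$. Let $\mathcal C_v$ be the cone with apex $v$, radius $h/2$ and directions
$$S_v=\{e\in\mathbb S^2:\ e\cdot\nabla\gamma(v)<-\vartheta|\nabla\gamma(v)|\},\qquad|S_v|=2\pi(1-\vartheta).$$
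For large $n$, (4.2) and the continuity of $\nabla\gamma$ show that $\gamma_n$ strictly decreases along all rays of all these cones. Thus $\mathcal C_v\subset\Omega_n$.

Let $a_v$ be the mean of $u_n$ over $\mathcal C_v$. By Lemma 4.1 with $b=0$, the sum in (4.4) is at least
$$(1-Ch)\,\frac{\pi(1-\vartheta)}{3L_nh^2}\ h^2\sum_{v\in\Sigma_n}\omega(v)|a_v|^3. \tag{4.5}$$

The cones are disjoint, have volume at least $ch^3$, and lie in $\Omega_n\setminus(1-Ch)\Omega_n$. So (2.2) gives, for smooth $\varphi$,
$$h^2\sum_v|a_v-\varphi(v)|^2\le C\|u_n-\varphi\|_{L^2(\Omega_n)}\|u_n-\varphi\|_{H^1(\Omega_n)}+o(1),$$
with $C$ independent of $\varphi$. Let $n\to\infty$, and then let $\varphi\to u$ in $H^1(\Omega)$. With Assumption 3 and the Cauchy–Schwarz inequality, this yields
$$h^2\sum_v\zeta(v)a_v\to\int_{\partial\Omega}m\,\zeta u\qquad\text{for every continuous }\zeta .$$

For continuous $\psi$ we have $|a_v|^3\ge3\psi(v)|\psi(v)|a_v-2|\psi(v)|^3$, by convexity. Hence
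$$\liminf h^2\sum_v\omega(v)|a_v|^3\ge\int_{\partial\Omega}m\,\omega\big(3\psi|\psi|u-2|\psi|^3\big).$$
The trace of $u$ lies in $L^4(\partial\Omega)$, so we may let $\psi\to u$ in $L^3(\partial\Omega)$. The right side then tends to $\int_{\partial\Omega}m\,\omega|u|^3$. Insert this into (4.5) and (4.4), and let $\vartheta\to0$. This proves (a) for every $\tau\in[0,\infty]$.

*Step 4: the upper bound.* If $\tau=\infty$, we may assume $U\in H_0^1\times H_0(\operatorname{div})$. Smooth pairs with compact support in $\Omega$ are dense in this space. Each belongs to $\mathcal V_n(L_n)$ for large $n$, and its loss on $\Omega_n$ tends to its loss on $\Omega$. This proves (b) for $\tau=\infty$.

Let $\tau<\infty$, so that $L_nh\to\infty$. The map $(u,p)\mapsto(u,p+\alpha uX)$ is an isomorphism of $\mathcal V$ onto $H^1\times H_0(\operatorname{div})$, and $\mathcal J_\tau$ is continuous on $\mathcal V$. It therefore suffices to treat
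$$U=(\varphi,\ q-\alpha\varphi X),\qquad\varphi\in C_c^\infty(\mathbb R^3),\quad q\in C_c^\infty(\Omega)^3 .$$

At each $v\in\Sigma_n$, apply Lemma 4.2 with $a=\varphi(v)$, Lipschitz constant $L_n-\|\nabla\varphi\|_\infty$ and radius $h/2$. Let $k_n$ be the sum of the resulting radial functions, and put
$$U_n=\big(\varphi-k_n,\ \ q-\alpha\varphi X_n+\alpha E_nk_n\big).$$
For large $n$ this pair satisfies the boundary condition. Its first component is $L_n$-Lipschitz and vanishes on $\Sigma_n$, so $U_n\in\mathcal V_n(L_n)$.

The polyhedron lies in a half-space at each vertex. Hence
$$\int_{\Omega_n}\omega|\nabla k_n|^2\le(1+o(1))\,\frac{2\pi}{6L_n}\sum_{v\in\Sigma_n}\omega(v)|\varphi(v)|^3\longrightarrow\frac{\pi\tau}3\int_{\partial\Omega}m\,\omega|\varphi|^3. \tag{4.6}$$
Likewise $\|\nabla k_n\|_{L^2(\mathbb R^3)}$ is bounded. Poincaré's inequality on the balls then gives $\|k_n\|_{L^2}=O(h)$. It follows that $\nabla k_n\rightharpoonup0$ and, by Lemma 2.1, that $\|E_nk_n\|_{H(\operatorname{div};\Omega_n)}\to0$.

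By (4.2), $X_n\to X$ and $\operatorname{div}X_n\to\operatorname{div}X$ in $L^2$. So every term in the residuals of $U_n$ converges strongly, except $\nabla k_n$. Therefore
$$\mathcal L_n(U_n)=\mathcal L(U)+\int_{\Omega_n}\omega|\nabla k_n|^2+o(1),$$
and (4.6) proves (b). ∎

## 5. Conclusions and Extensions

A Lipschitz layer that enforces the Robin condition also imposes a Dirichlet condition at every inconsistent vertex. On a triangulated surface, MIM overcomes this only when the slope is much larger than the number of these vertices. At the critical scale the loss acquires the cubic term in (1.3), and below that scale the Robin coefficient disappears from the limit. The radial layer (3.4) removes the obstruction while keeping the boundary condition exact.

The exact constants in Theorems 3.2 and 3.4(a) refer to the class $\mathcal V(L)$, which contains all outputs of slope at most $L$. For the slope itself, Theorem 3.4(b) gives the order of the error but not its constant. The exponent in Theorem 3.5 is not claimed to be optimal, and we have not estimated the optimization error.

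We treated homogeneous boundary data. For Lipschitz data $g$, subtracting the admissible pair $(g/\alpha,0)$ shows that outputs are pinned to $g/\alpha$. Adding $Eg$ to the flux in (3.4) enforces the inhomogeneous condition. In dimension $d>3$, faces of codimension three take the place of vertices. We expect the same cubic term there, but have not proved it.
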